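# Parallel Correlation Clustering Cannot Match Louvain's Objective in the Worst Case Unless P ⊆ RNC

Claude

*Autonomous unpublished manuscript*

## Abstract

Reproducing the output of the Louvain method is P-hard, so parallel implementations aim only for a clustering of comparable objective. We show that this weaker goal is also out of reach in the worst case.

Fix any rational resolution λ ∈ (0,1) and any ε > 0. Unless P ⊆ RNC, no algorithm of polynomial work and polylogarithmic depth attains, on all unweighted *n*-vertex graphs, even a $1/n^{1-\varepsilon}$ fraction of the correlation clustering objective of the worst converged run of sequential Louvain. The exponent is optimal, since a $1/n$ fraction of the optimum is easy to obtain in parallel. The same bound holds for modularity at every fixed rational resolution γ > 1.

The construction also shows that these objectives have no polynomial-time $n^{1-\varepsilon}$-approximation on unweighted graphs unless NP = RP. This answers a question of Bullinger et al. on symmetric hedonic games with ±1 valuations.

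## 1 Introduction

Community detection on large graphs relies heavily on the Louvain method [3], which alternates greedy vertex moves with graph compression. Shi et al. [14] parallelize it for a correlation clustering objective, CC, based on the LambdaCC framework [16]. They show that reproducing the sequential output is P-hard, using resolution zero, a negative edge, and weights that may be exponentially small. They therefore let vertices move concurrently, and report between 0.95 and 1.08 times the CC objective of their sequential implementations.

Their hardness result concerns which clustering is returned, while their experiments concern how good it is. This leaves room for a natural improvement: a parallel algorithm that returns some other clustering, and is guaranteed to be about as good as Louvain. NP-hardness of approximation does not exclude such an algorithm, because Louvain takes polynomial time on unweighted graphs. Hardness of finding local optima does not exclude it either, because a good clustering need not be locally optimal.

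In this paper, we rule out this improvement, assuming P ⊄ RNC. We give a randomized parallel reduction from Boolean circuits to unweighted graphs. If the circuit accepts, every run of Louvain recovers a planted community and reaches objective at least $n^{2-\varepsilon}$, whatever the vertex order. If the circuit rejects, no clustering has objective above $n^{1+\varepsilon}$. Algorithms of polynomial work and polylogarithmic depth must therefore lose a factor $n^{1-\varepsilon}$ against Louvain, while a matching already loses at most a factor $n$.

The reduction works for unit vertex weights at every fixed rational λ ∈ (0,1), and for modularity at every fixed rational γ > 1. Both regimes occur in the experiments of [14]. Assuming only P ≠ NC, deterministic algorithms lose $n^{1-\varepsilon}$ on graphs with edge weights in [0,1]. With unit vertex weights, they lose $n^{1/2-\varepsilon}$ on unweighted graphs.

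Throughout, Louvain is run to convergence without neighbor pruning, and a vertex may move to an empty cluster. The bounds are asymptotic and use dense graphs, so they do not conflict with measurements on real networks.

**Further related work.** Schäffer and Yannakakis [12] prove that finding a local optimum of unweighted Max-Cut is P-complete. P-hardness of approximation is known for problems such as the high degree subgraph problem [2] and linear programming [13]. We know of no earlier lower bound for matching the objective value of Louvain.

Maximizing CC is a case of welfare maximization in symmetric additively separable hedonic games. Bullinger et al. [4] prove $n^{1-\varepsilon}$-hardness for valuations in $\{-1,0,1\}$. They leave symmetric valuations in $\{-1,1\}$ open, even for constant factors. Up to scaling, this is CC on unweighted graphs with λ = 1/2, which Theorem 3 covers. Dinh et al. [7] prove inapproximability of standard modularity on weighted graphs and multigraphs.

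Several of our ingredients have precedents. Conflicts between local assignments come from Feige et al. [8], and encoding combinatorial problems by quadratic forms on the simplex goes back to [10, 11]. Switching off the gates after an incorrect one is a device from local search reductions [12]. Ghosh and Hollender [9] use a balancing penalty similar to ours. Removing weights by a random or pseudorandom blow-up is standard [1, 15]. The main new step is to show that every Louvain run, across all compression levels, finds the planted community in such a blow-up.

## 2 Preliminaries

Let $G=(V,E)$ have $n$ vertices, adjacency matrix $A$, degrees $d_v$ and total edge weight $m$. We consider two objectives, each given by *rescaled weights* $w$ with $w_{vv}=0$. For $u\ne v$:

- The *unit objective* has $w_{uv}=A_{uv}-\lambda$, for a fixed rational $\lambda\in(0,1)$.
- The *modularity objective* has $w_{uv}=A_{uv}-\gamma d_ud_v/(2m)$, for a fixed rational $\gamma>1$.

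Write $w(X,S)=\sum_{u\in X,\,v\in S}w_{uv}$ and $w(v,S)=w(\{v\},S)$. A clustering $\mathcal C$ has objective
$$\mathrm{CC}(\mathcal C)=\sum_{S\in\mathcal C}w(S,S),$$
and OPT is the maximum over all clusterings. In the second case, $\mathrm{CC}/(2m)$ is modularity in the convention of [14]. The *precision* and *recall* of a cluster $S$ with respect to a set $H$ are $|S\cap H|/|S|$ and $|S\cap H|/|H|$.

An *NC algorithm* has polynomial work and polylogarithmic depth. RNC is the class of problems decided by randomized NC algorithms with one-sided error.

A *circuit* has gates $1,\dots,t$, each a Boolean function of at most two earlier gates. Inputs are constant gates. The circuit *accepts* if gate $t$ evaluates to 1, and deciding this is P-complete. By adding unused gates at the start, we assume that $t$ is sufficiently large in terms of λ, γ and ε. Asymptotics are for $t\to\infty$. For a nonnegative vector $x$, we write $|x|$ for the sum of its entries.

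## 3 Algorithm and Hard Instances

### 3.1 Sequential Louvain Method

The method starts from singletons. It moves vertices one at a time to a best cluster, possibly an empty one, whenever this strictly increases CC. When no vertex can move, it compresses each cluster to a vertex and recurses. It stops when a level makes no move. We allow any vertex orders and any tie-breaking.

A run gives clusterings $\mathcal C_0,\mathcal C_1,\dots,\mathcal C_r$ of $V$, with $r\ge1$. Here $\mathcal C_0$ consists of singletons, and each clustering coarsens the previous one. We use only three properties.

- **(L1)** If $v\in S\in\mathcal C_1$, then $w(v,S)\ge0$, and $w(v,S)\ge w(v,S')$ for all $S'\in\mathcal C_1$.
- **(L2)** If $J\in\mathcal C_{j-1}$ and $J\subseteq S\in\mathcal C_j$, then $w(J,S)\ge0$. Summing over $J$ gives $w(S,S)\ge0$.
- **(L3)** Distinct $S,S'\in\mathcal C_r$ have $w(S,S')\le0$.

Properties (L1) and (L3) are the stopping conditions of the first and last levels. For (L2), the compressed vertex $J$ gains nothing by leaving $S$, so $w(J,S\setminus J)\ge0$, and $w(J,J)\ge0$ by induction.

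The output is $\mathcal C_r$, optionally followed by sequential multi-level refinement, which cannot decrease CC. Let $\mathrm{Louv}(G)$ be the smallest objective of any run.

### 3.2 From Circuits to Quadratic Forms

**Labels.** A *proper label* of gate $i$ assigns bits to the gates that $i$ reads, and so determines a value for $i$. We discard the labels of gate $t$ that have value 0. Each gate also has a *blank label* $\bot_i$. Let $Q$ be the set of all labels, and let $N=|Q|\le5t$.

Proper labels $q$ of gate $i$ and $q'$ of gate $j$ *conflict* if $j$ reads $i$ and $q'$ assigns to $i$ a bit other than the value of $q$. We treat this relation as symmetric.

A conflict-free choice of one proper label per gate exists exactly when the circuit accepts, and it is then unique. We call these labels *correct* and write $T=\{\tau_1,\dots,\tau_t\}$.

**Penalties.** Let $a_i=4t(t+1-i)$. With $[\cdot]$ denoting an indicator, define a symmetric matrix $P=R+F$ on $Q$ by
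$$R_{qq'}=t^9\,[q,q'\text{ belong to the same gate}]-t^8,$$
$$F_{qq'}=[q\text{ blank}]+[q'\text{ blank}]+t^5\,[q,q'\text{ conflict}]+\sum_{i=2}^t a_i\,[\text{one is }\bot_{i-1}\text{, the other a proper label of }i].$$
Then $0\le F_{qq'}\le t^5$ and $|P_{qq'}|\le t^9$.

Suppose a vector $x$ puts total mass $\mu_i$ on gate $i$, and let $\bar\mu$ be the mean of the $\mu_i$. For a label $q$ of gate $i$,
$$(Rx)_q=t^9(\mu_i-\bar\mu),\qquad x^\top Rx=t^9\sum_j(\mu_j-\bar\mu)^2\ge0.\tag{1}$$
If the circuit accepts, then $R\mathbf 1_T=0$ and $F$ vanishes on $T\times T$.

The matrix $R$ spreads mass evenly over the gates. The decreasing weights $a_i$ make a blank gate blank out all later gates, which then cannot hold an earlier mistake in place. As a result, the form has no spurious stationary points.

**Lemma 1.** *Suppose the circuit accepts and $0<\sigma\le t^{-7}$. Let $x$ be a probability vector on $Q$ such that $(Px)_q\le(Px)_{q'}+1/2$ for all $q,q'$ with $x_q>\sigma$. Then $x_q\le\sigma$ for all $q\notin T$, and $(Px)_\tau\le5t^6\sigma$ for some $\tau\in T$.*

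The proof is in Appendix A.

### 3.3 From Quadratic Forms to Graphs

One graph serves both objectives, so we fix both λ and γ. If only one is given, choose the other arbitrarily. Fix an integer $\alpha\ge4\gamma/\lambda$ and an even integer $k\ge\max(28,12/\varepsilon)$. Set
$$\delta=t^{-10},\qquad h=t^{40},\qquad\eta=1/h,\qquad M=h^k.$$
A further parameter $s$, chosen below, satisfies $h^3\le s\le M/h^8$.

**Vertices.** There are three kinds:

- $M$ *core* vertices of type $q$, for each $q\in Q$;
- $(\alpha-1)NM$ *filler* vertices of type $*$, which equalize degrees for modularity;
- a set $K$ of $L=sh^5$ *seeds*.

Thus $M\le n\le t^2M$. If the circuit accepts, the *planted community* $H$ consists of the $tM$ vertices whose types are correct.

**Densities.** For $q,q'\in Q$, put $p_{qq'}=\lambda+\delta^2-\delta P_{qq'}=\lambda+O(1/t)$. With $\bar p=\lambda/\gamma$, put
$$p_{q*}=p_{*q}=\frac{\alpha\bar p-\frac1N\sum_{q'\in Q}p_{qq'}}{\alpha-1},\qquad p_{**}=\frac{\alpha\bar p-\frac1N\sum_{q\in Q}p_{q*}}{\alpha-1}.$$
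Every type then has average density exactly $\bar p$ towards the non-seeds. The two filler densities tend to $\bar p-(\lambda-\bar p)/(\alpha-1)$ and $\bar p+(\lambda-\bar p)/(\alpha-1)^2$, both of which lie in $(0,\lambda)$.

Extend $R$ to the type $*$ by zeros. Extend $F$ symmetrically by $F_{q*}=\delta+(\lambda-p_{q*})/\delta\ge1$ for $q\in Q\cup\{*\}$. For all pairs of types we then have
$$W_{qq'}:=p_{qq'}-\lambda=\delta^2-\delta P_{qq'},\qquad |W_{qq'}|\le1.$$

**Edges.** Each seed has a unit-weight edge to every other seed and every core vertex, and no edge to a filler. Distinct non-seeds $u,v$ of types $q,q'$ are joined in one of three ways.

- *Random version* ($s=h^3$). Include the edge independently with probability $p_{qq'}$.
- *Weighted version* ($s=h^3$). Include the edge with weight $p_{qq'}$.
- *Explicit version* ($s=h^6\sqrt M$). Take a prime $\ell\in[h^2,2h^2]$ and the least $d$ with $\ell^d\ge n$. Identify the vertices with distinct vectors of $\mathbb F_\ell^d$. Include the edge if $\langle u,v\rangle\in\{0,\dots,\lfloor p_{qq'}\ell\rfloor-1\}$.

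Each version is constructible in NC, given random bits for the first. Using $\lceil3\log_2n\rceil$ fair bits per pair changes the distribution of the random graph by $o(1)$ in total variation.

**Regularity.** Let $\chi_S$ count the non-seeds of $S$ by type. A non-seed $v$ of type $q$ is *typical for $S$* if
$$|w(v,S\setminus K)-(W\chi_S)_q|\le\eta\,|S\setminus K|.$$
An instance is *regular* if all $|w_{uv}|\le1$ and the following hold.

- **(R1)** Whenever $|S\setminus K|\ge s$, all but at most $s$ non-seeds of $V$ are typical for $S$.
- **(R2)** All pairs of seeds have the same positive rescaled weight. Each non-seed $v$ has the same rescaled weight $b_v$ to every seed. Fillers have $b_v\le0$, and there is a $b\ge1/t$ with $|b_v-b|\le\eta$ for all core vertices.

**Lemma 2.** *For both objectives, the weighted version is regular, and the random version is regular with probability $1-o(1)$. The explicit version is regular for the unit objective.*

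The proof is in Appendix B.

### 3.4 Large Clusters

Call $S$ *large* if $|S|\ge sh^2$ and $|S\cap K|\le\eta|S|$. A set that is not large has fewer than $sh^6$ vertices. In a regular instance, every large $S$ satisfies
$$|w(S,S)-\chi_S^\top W\chi_S|\le5\eta|S|^2.\tag{2}$$
Indeed, in $\sum_{v\in S}w(v,S)$, the seeds contribute at most $\eta|S|^2$ in absolute value. Each typical vertex has error at most $2\eta|S|$. The at most $s\le\eta|S|$ remaining vertices have error at most $2|S|$ each.

In particular, if the circuit accepts, then
$$w(H,H)\ge(\delta^2-5\eta)|H|^2.\tag{3}$$

**Lemma 3.** *In a regular instance, let $S$ be large with $w(S,S)\ge0$. Choose for each gate a label that is most frequent in $S$. These labels are proper and conflict-free, so the circuit accepts. Moreover:*

*(a) $S$ contains at least $|S|/(11t)$ vertices of each correct type;*

*(b) $|S\setminus H|\le3\delta|S|$ and $w(S,S)\le(\delta^2+5\eta)|S|^2$;*

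*(c) every $v\notin H\cup K$ that is typical for $S$ has $w(v,S)\le-\delta|S|/3$.*

**Lemma 4.** *If the instance is regular and the circuit accepts, then every sequence satisfying (L1)–(L3) has $\mathrm{CC}(\mathcal C_r)\ge(1-1/t)\,\delta^2|H|^2$.*

The proofs are in Appendices C and D. For Lemma 4, the seeds force a large cluster to appear at the first level. Almost all of $H$ then lies in large clusters, although possibly in many of them. Later levels add few other vertices to these clusters, so their union stays close to $H$. By (L3), the final clustering is at least as good as that union.

## 4 Lower Bounds

### 4.1 Objective and Ground Truth

**Theorem 1.** *Fix ε > 0, and either the unit objective with rational λ ∈ (0,1) or the modularity objective with rational γ > 1. A randomized NC algorithm maps each circuit to a simple unweighted graph such that, with probability $1-o(1)$:*

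1. *If the circuit rejects, then $\mathrm{OPT}\le n^{1+\varepsilon}$.*
2. *If the circuit accepts, then $\mathrm{Louv}(G)\ge n^{2-\varepsilon}$ and $\mathrm{Louv}(G)\ge(1-o(1))\,\mathrm{OPT}$. Every run returns a cluster with precision and recall $1-o(1)$ with respect to $H$.*

*The reduction can be made deterministic by allowing edge weights in [0,1]. For the unit objective it can be made deterministic on unweighted graphs, with $n^{3/2+\varepsilon}$ in place of $n^{1+\varepsilon}$.*

*Proof.* By Lemma 2, we may assume regularity. Clusters that are not large contribute at most $nsh^6$ to any clustering. Since $h\le n^{1/k}$, this is at most $n^{1+9/k}$ in the random and weighted versions, and at most $n^{3/2+12/k}$ in the explicit version. If the circuit rejects, every large cluster contributes negatively by Lemma 3. This proves item 1.

Suppose the circuit accepts. Lemma 4 and $|H|\ge n/t$ give
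$$\mathrm{Louv}(G)\ge(1-1/t)\,\delta^2|H|^2\ge n^2/h\ge n^{2-\varepsilon}.$$

Now take any clustering $\mathcal C$. Let $\varphi$ be the highest recall among its large clusters with $w(S,S)\ge0$, or 0 if there are none. By Lemma 3(b), these clusters have $|S|\le|S\cap H|/(1-3\delta)$. Also $nsh^6\le\eta^2|H|^2$. Hence
$$\mathrm{CC}(\mathcal C)\le\eta^2|H|^2+\frac{\delta^2+5\eta}{(1-3\delta)^2}\,\varphi|H|^2\le(\varphi+1/t)\,\delta^2|H|^2.$$
It follows that $\mathrm{OPT}\le(1+1/t)\delta^2|H|^2$, and that every output of Louvain has $\varphi\ge1-2/t$. The cluster attaining $\varphi$ has precision at least $1-3\delta$. ∎

### 4.2 Parallel Algorithms

**Theorem 2.** *Fix ε > 0 and an objective as in Theorem 1.*

1. *Suppose a randomized NC algorithm returns, on every unweighted graph and with probability at least 2/3, a clustering of objective at least $\mathrm{Louv}(G)/n^{1-\varepsilon}$. Then P ⊆ RNC.*
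2. *If a deterministic NC algorithm attains $\mathrm{Louv}(G)/n^{1-\varepsilon}$ on all graphs with edge weights in [0,1], then P = NC. For the unit objective, the same follows from attaining $\mathrm{Louv}(G)/n^{1/2-\varepsilon}$ on all unweighted graphs.*
3. *A deterministic NC algorithm attains $\mathrm{OPT}/n$ on every graph.*

*Proof.* For items 1 and 2, build the appropriate version with ε/3 in place of ε, and run the algorithm. For each returned cluster, select a most frequent label of each gate. Accept if one of these selections is proper and conflict-free. This test is in NC, and it never accepts a rejecting circuit.

Suppose the circuit accepts, the instance is regular, and the algorithm meets its guarantee. The returned objective is then at least $n^{1+2\varepsilon/3}$, or $n^{3/2+2\varepsilon/3}$ in the explicit version. In each case it exceeds $nsh^6$. Some large cluster therefore has positive weight, and the test accepts by Lemma 3. In item 1 this happens with probability at least $2/3-o(1)$.

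For item 3, we use a parallel form of the known matching approximation [5]. Number the vertices modulo $n$. For each residue $c$, the pairs $\{u,v\}$ with $u+v\equiv c$ form a matching. Make each of its pairs with $w_{uv}>0$ a cluster, and leave the other vertices as singletons. The objectives of these $n$ clusterings sum to $\sum_{u,v}\max(w_{uv},0)\ge\mathrm{OPT}$. Return the best one. ∎

### 4.3 Polynomial-Time Algorithms

**Theorem 3.** *Fix ε > 0 and an objective as in Theorem 1. Unless NP = RP, maximizing CC on simple unweighted graphs has no polynomial-time $n^{1-\varepsilon}$-approximation. Unless P = NP, the unit objective has no deterministic polynomial-time $n^{1/2-\varepsilon}$-approximation on these graphs.*

*Proof.* We reduce from circuit satisfiability. Give each free input gate two proper labels, of values 0 and 1, and otherwise use the same construction with ε/3. A proper conflict-free selection now describes a satisfying assignment.

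The proofs of Lemma 2 and of the first assertion of Lemma 3 do not use uniqueness of this selection, so they still apply. If the circuit is satisfiable, define $H$ from any one such selection. Then (3) gives $\mathrm{OPT}\ge n^{2-\varepsilon/3}$. The test from the proof of Theorem 2 therefore extracts a satisfying assignment from an approximate solution. ∎

At λ = 1/2 the rescaled weights are $\pm1/2$. Both bounds thus apply to symmetric additively separable hedonic games with valuations in $\{-1,1\}$.

## 5 Conclusion

Unless P ⊆ RNC, the best worst-case ratio that a parallel algorithm of polynomial work and polylogarithmic depth can guarantee against converged sequential Louvain has exponent exactly 1. This holds on unweighted graphs, for the unit objective and for modularity with γ > 1. No schedule, pruning rule or refinement step within these resources can improve the exponent.

For fixed γ < 1 there is no such gap, since a single cluster has modularity at least $1-\gamma$. We leave open the case γ = 1, and whether the full $n^{1-\varepsilon}$ gap on unweighted graphs has a deterministic reduction.

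## A Stationary Points

*Proof of Lemma 1.* Call a label $q$ *absent* if $x_q\le\sigma$.

**Balance.** A heaviest gate $i$ has a label of mass at least $1/(5t)>\sigma$. Compare it with a label of any gate $j$. By (1), $t^9(\mu_i-\mu_j)\le t^5+1/2$. Hence $|\mu_j-1/t|\le t^{-3}$ for all $j$.

**Costs.** Write $(Fx)_q=\beta+c_q$, where $\beta$ is the total blank mass. For a proper label $q$ of gate $i$,
$$c_q=a_i\,x_{\bot_{i-1}}+t^5\cdot(\text{mass in conflict with }q),$$
and for the blank label,
$$c_{\bot_i}=1+a_{i+1}\cdot(\text{proper mass of gate }i+1).$$
Terms referring to gates $0$ or $t+1$ are zero. Since $a_i\le4t^2$, we have $1\le c_{\bot_i}\le9t$.

The vector $Rx$ is constant on each gate. So a label is absent whenever its cost $c_q$ exceeds that of another label of its gate by more than 1/2. This gives two rules.

*Rule 1. A label that conflicts with a label of mass at least $t^{-3}$ is absent.* Its cost is at least $t^2>9t+1/2$.

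*Rule 2. If gate $j-1$ has proper mass at most $2t^{-3}$, then all proper labels of gates $j,\dots,t$ are absent.* We have $x_{\bot_{j-1}}\ge1/t-3t^{-3}$, so each proper label of gate $j$ costs at least $a_j/t-12/t$. The blank label costs at most $1+a_{j+1}/t+4/t$. As $a_j-a_{j+1}=4t$, the difference is at least $3-16/t>1/2$. The proper labels of gate $j$ are therefore absent. Their total mass is at most $4\sigma\le2t^{-3}$, so the argument repeats.

**Induction.** We show by induction on $i$ that all labels of gate $i$ other than $\tau_i$ are absent.

For $j<i$, the hypothesis gives $x_{\tau_j}\ge1/t-t^{-3}-4\sigma\ge t^{-3}$. An incorrect proper label of gate $i$ conflicts with one of these $\tau_j$, so it is absent by Rule 1.

Next, every label that conflicts with $\tau_i$ is absent. Such a label in an earlier gate is incorrect, and the hypothesis applies. For later gates, Rule 1 applies if $x_{\tau_i}\ge t^{-3}$. Otherwise gate $i$ has proper mass at most $t^{-3}+3\sigma\le2t^{-3}$, and Rule 2 applies. Consequently
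$$c_{\tau_i}\le4t^2\sigma+5t^6\sigma<1/2.$$
Since $c_{\bot_i}\ge1$, the label $\bot_i$ is absent too. This completes the induction.

Finally, choose a gate $i$ with $\mu_i\le1/t$. Then $(Rx)_{\tau_i}\le0$. As $F$ vanishes on $T\times T$, we also have $(Fx)_{\tau_i}\le t^5\cdot5t\sigma$. ∎

## B Regularity of the Instances

*Proof of Lemma 2.*

**Seeds and degrees.** For the unit objective, $|w_{uv}|\le1$ and (R2) are immediate, with $b=1-\lambda$.

For modularity, note that $L\le\eta^3n$, so every non-seed has expected degree $\bar pn+O(\eta^2n)$. In the random version, Hoeffding's inequality bounds the probability that any degree deviates by more than $\eta^2n$ by $2n\exp(-2\eta^4n)=o(1)$. In the weighted version there is no deviation. All seeds have the same degree $n/\alpha+O(\eta^2n)$, and $2m=\bar pn^2(1+O(\eta^2))$.

Up to an additive $O(\eta^2)$, the term $\gamma d_ud_v/(2m)$ is therefore

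- $\lambda$ for two non-seeds,
- $\gamma/\alpha\le1/4$ for a seed and a non-seed,
- $\gamma^2/(\alpha^2\lambda)\le1/16$ for two seeds.

This gives $|w_{uv}|\le1$, and (R2) with $b=1-\gamma/\alpha$.

**Typical vertices.** For (R1), it suffices to show that all $X,S\subseteq V\setminus K$ of size at least $s/2$ satisfy
$$|w(X,S)-\chi_X^\top W\chi_S|\le\eta|X||S|.\tag{4}$$
Indeed, if more than $s$ vertices were atypical for $S$, more than $s/2$ would err in the same direction and violate (4).

Write $p_{uv}$ for the density between the types of $u$ and $v$, and let
$$D=\sum_{u\in X,\ v\in S,\ u\ne v}(A_{uv}-p_{uv}).$$
The diagonal and the modularity approximation above contribute $O(\eta^2)|X||S|$ to (4). So it is enough that $|D|\le\eta|X||S|/2$.

In the weighted version, $D=0$.

In the random version, $D$ is a sum of independent centered indicators with coefficients in $\{1,2\}$. The squares of the coefficients sum to at most $2|X||S|$. By Hoeffding's inequality, the failure probability is at most
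$$2\exp(-\eta^2|X||S|/4)\le2\exp\big(-h(|X|+|S|)/16\big).$$
A union bound over $X$ and $S$ gives $2\sum_{i,j\ge1}(ne^{-h/16})^{i+j}=o(1)$, because $n$ is polynomial in $h$.

In the explicit version, we use the standard inner product argument [6]. For a nontrivial additive character $\psi$ of $\mathbb F_\ell$, the matrix $(\psi(\langle u,v\rangle))$ on $\mathbb F_\ell^d$ has orthogonal rows. Its norm is thus $\ell^{d/2}\le\sqrt{\ell n}$.

For each pair of types, expand the edge indicator in characters. The constant coefficient is within $1/\ell\le\eta^2$ of the density, and the other coefficients have modulus at most 1. Summing over characters and pairs of types gives
$$|D|\le(5t+1)^2\,\ell\sqrt{\ell n|X||S|}+O(\eta^2)|X||S|.$$
The first term is at most $h^4\sqrt{n|X||S|}$. Since $\sqrt n\le t\sqrt M$ and $|X|,|S|\ge h^6\sqrt M/2$, this is at most $2t\eta^2|X||S|$. Hence $|D|\le\eta|X||S|/2$. ∎

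## C Structure of Large Clusters

*Proof of Lemma 3.* Let $x=\chi_S/|\chi_S|$, and note that $|\chi_S|\ge(1-\eta)|S|$. By (2), $\delta^2-\delta\,x^\top Px\ge-6\eta$, so $x^\top Px\le2\delta$. Both $x^\top Rx$ and $x^\top Fx$ are nonnegative, so each is at most $2\delta$.

If $q$ is blank or the filler type, then $(Fx)_q\ge1$. These types therefore have total mass at most $2\delta$. In particular, $\bar\mu\ge(1-2\delta)/t$. By (1), $|\mu_i-\bar\mu|\le\sqrt{2\delta/t^9}$, which gives
$$\mu_i\ge\frac1{2t},\qquad|(Rx)_q|\le\sqrt{2\delta t^9}\le\frac12$$
for all gates $i$ and types $q$.

A most frequent label of each gate has mass at least $1/(10t)>2\delta$, so it is proper. A conflict between two of these labels would give $x^\top Fx\ge t^5/(100t^2)>2\delta$. This proves the first assertion. The chosen labels are thus the correct ones, and (a) follows.

Every incorrect proper label $q$ conflicts with a correct label, so $(Fx)_q\ge t^5/(10t)\ge1$. Hence $(Fx)_q\ge1$ for all types $q\notin T$, and their total mass is at most $2\delta$. Adding the seeds gives $|S\setminus H|\le3\delta|S|$. The rest of (b) follows from (2) and $x^\top Px\ge0$.

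For (c), a type $q\notin T$ has $(Px)_q\ge1/2$. A typical vertex $v$ of this type satisfies
$$w(v,S)\le(\delta^2-\delta/2)|\chi_S|+2\eta|S|\le-\delta|S|/3.\qquad∎$$

## D Quality of Every Louvain Run

*Proof of Lemma 4.* First, all seeds share a cluster of $\mathcal C_1$. Suppose seeds $u\in S$ and $u'\in S'$ lay in different clusters. By (L1) and (R2),
$$w(u,S)\ge w(u,S')=w(u',S')+w_{uu'}>w(u',S').$$
The reverse strict inequality holds by symmetry, a contradiction. Let $S_K\in\mathcal C_1$ be the cluster containing $K$.

**Step 1: $\mathcal C_1$ has a large cluster of size at least $sh^4$.** Suppose not. Then $|S_K|<sh^6$, and all other clusters have fewer than $sh^4=\eta L$ vertices. By (L1),
$$w(v,S_K)\le\eta L\ \text{ for }v\notin S_K,\qquad w(v,S_K)\ge0\ \text{ for }v\in S_K.\tag{5}$$

Each core type has more than $s$ vertices outside $S_K$. Such a vertex has $w(v,K)\ge L/(2t)$, so (5) forces $|S_K\setminus K|\ge L/(3t)$.

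A filler $v\in S_K$ has $w(v,S_K\setminus K)\ge0$, by (5) and (R2). Every entry in the filler row of $W$ is at most $-\delta/2$, so $v$ is atypical for $S_K$. Hence $S_K$ has at most $s$ fillers. Its set $X$ of core vertices therefore satisfies $|X|\ge L/(4t)$, and in particular $s\le\eta|X|$.

Put $x=\chi_X/|X|$, and for $q\in Q$ put
$$g_q=bL/|X|+\delta^2-\delta(Px)_q.$$
A core vertex $v$ of type $q$ that is typical for $X$ satisfies
$$\big|w(v,S_K)-g_q|X|\big|\le\eta L+s+\eta|X|\le6t\eta|X|.$$

Every core type has such a vertex outside $S_K$, so (5) gives $g_q\le10t\eta$ for all $q\in Q$. If $x_q>\eta$, there is also one inside $S_K$, so $g_q\ge-6t\eta$. For such $q$ and every $q'\in Q$,
$$(Px)_q-(Px)_{q'}\le16t\eta/\delta\le1/2.$$

Lemma 1 with $\sigma=\eta$ now gives a label $\tau$ with $g_\tau\ge\delta^2-5t^6\eta\delta>10t\eta$. This is a contradiction.

**Step 2: every large cluster of $\mathcal C_1$ has size at least $sh^3$.** Let $S\in\mathcal C_1$ be large, and put $y_S=\chi_{S\cap H}$. By (L1) and Lemma 3(c), every vertex of $S\setminus(H\cup K)$ is atypical for $S$. There are thus at most $s\le\eta|S|$ of them. It follows that
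$$|S\setminus H|\le2\eta|S|,\qquad|w(v,S)-(Wy_S)_q|\le3\eta|S|\tag{6}$$
for every $v$ of type $q$ that is typical for $S$.

Since $R\mathbf 1_T=0$ and $F$ vanishes on $T\times T$, we have $\sum_{\tau\in T}(Wy_S)_\tau=t\delta^2|y_S|$. So for some $\tau\in T$, every typical vertex $v$ of type $\tau$ has $w(v,S)\ge\delta^2|S|/2$.

Apply this to the cluster from Step 1. By (L1) and $|w_{uv}|\le1$, all but at most $s$ vertices of type $\tau$ lie in clusters of size at least $\delta^2sh^4/2\ge sh^3$. By Lemma 3(a), every large cluster contains at least $sh^2/(11t)>s$ vertices of type $\tau$. The claim follows.

**Step 3: the large clusters of $\mathcal C_1$ cover almost all of $H$.** Let $U_1$ be their union, which is nonempty. Put
$$y=\chi_{U_1\cap H},\qquad z=\chi_{H\setminus U_1}=M\mathbf 1_T-y.$$

Suppose $z_q>2sh^6$. If $S_K$ is not large, it has fewer than $sh^6$ vertices. So in any case, more than $s$ vertices of type $q$ lie in clusters of size below $sh^2$. For each large $S\in\mathcal C_1$, one of them is typical for $S$. Then (L1), (6) and Step 2 give
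$$(Wy_S)_q\le sh^2+3\eta|S|\le4\eta|S|.$$
Summing over $S$ yields $(Wy)_q\le4\eta|U_1|$.

For the other correct types we use $(Wy)_q\le|U_1|$. Together, these bounds give
$$z^\top Wy\le\big(4\eta|z|+2tsh^6\big)|U_1|.$$
On the other hand, $z^\top Fy=0$ and $Ry=-Rz$. So by (1) and (6),
$$z^\top Wy=\delta^2|z||y|+\delta\,z^\top Rz\ge\delta^2|z||U_1|/2.$$
Comparing the two bounds,
$$|H\setminus U_1|=|z|\le8tsh^6/\delta^2\le sh^7\le\eta n.\tag{7}$$

**Step 4: later levels add few other vertices.** Call the members of $\mathcal C_1\cup\dots\cup\mathcal C_r$ *nodes*. Any two nodes are nested or disjoint, and each node contains $K$ or avoids it. By (L2), Lemma 3 applies to every large node.

Let $Z$ be the largest node that contains $K$ and is not large, or $Z=K$ if there is none. Then $|Z|<sh^6\le\eta n$. Every node that is not large either lies inside $Z$, or avoids $K$ and has size below $sh^2$.

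Let $U$ be the union of the large clusters of $\mathcal C_r$. By the previous observation, $U\supseteq U_1\setminus Z$. Put $Y=U\setminus(U_1\cup Z)$. For $v\in Y$, let $S(v)$ be its cluster at the first level where that cluster is large. Let $J(v)$ be its cluster one level earlier.

Since $v\notin Z$, the node $J(v)$ avoids $K$, is disjoint from $Z$, and has size below $sh^2$. All of its members therefore lie in $Y$ and have the same $J(\cdot)$ and $S(\cdot)$. So the sets $J(v)$ partition $Y$. Applying (L2) to each of them gives
$$\sum_{v\in Y}\frac{w(v,S(v))}{|S(v)|}\ge0.\tag{8}$$

There may be many levels, so we cannot afford $s$ exceptional vertices for every node. Instead, assign a large node $S$ to class $i\ge0$ if
$$sh^2(1+\eta)^i\le|S|<sh^2(1+\eta)^{i+1}.$$
Let $\hat S$ be the maximal large node of the same class that contains $S$. Then $|\hat S\setminus S|\le\eta|S|$. The maximal nodes of one class are disjoint, so their number over all classes is at most
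$$\sum_{i\ge0}\frac{n}{sh^2(1+\eta)^i}\le\frac{2\eta n}{s}.$$

Call a non-seed *exceptional* if it is atypical for one of these maximal nodes. By (R1), there are at most $2\eta n$ exceptional vertices. If $v\in Y\setminus H$ is not exceptional and $S=S(v)$, then Lemma 3(c) gives
$$w(v,S)\le w(v,\hat S)+\eta|S|\le-\delta|S|/4.$$

The remaining terms of (8) come from exceptional vertices or from $H\setminus U_1$. By (7) there are at most $3\eta n$ of them, and each is at most 1. Hence $Y\setminus H$ has at most $12\eta n/\delta$ vertices that are not exceptional.

We have $H\setminus U\subseteq(H\setminus U_1)\cup Z$ and $U\setminus H\subseteq Z\cup(U_1\setminus H)\cup(Y\setminus H)$. Using (6) and (7),
$$|U\,\triangle\,H|\le7\eta n+12\eta n/\delta\le13\eta n/\delta.$$

**Step 5: the final objective.** By (L2), all clusters of $\mathcal C_r$ have nonnegative weight. By (L3), all weights between them are nonpositive. Therefore
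$$\mathrm{CC}(\mathcal C_r)\ge\sum_{S\in\mathcal C_r,\ S\subseteq U}w(S,S)\ge w(U,U)\ge w(H,H)-2n\,|U\,\triangle\,H|.$$
By (3) and $n\le t|H|$, the right side is at least
$$\big(\delta^2-5\eta-26t^2\eta/\delta\big)|H|^2=\big(t^{-20}-5t^{-40}-26t^{-28}\big)|H|^2\ge(1-1/t)\,\delta^2|H|^2.\qquad∎$$
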